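# An exponential gap between Galerkin and geometric V-cycle multigrid algorithms for the $d$-dimensional fractional Feynman–Kac equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The coarse matrices of a multigrid method (MGM) are usually obtained by rediscretization (geometric MGM) or by Galerkin projection. For difference schemes of the fractional Feynman–Kac equation in one and two dimensions, uniform convergence of the Galerkin V-cycle is proved in [Chen, Deng & Serra-Capizzano, arXiv:1602.08226], and the two strategies give almost identical results in the experiments reported there. We determine how far this extends to dimension $d$, for the $(2d+1)$-point scheme with multilinear interpolation. Let $\delta^*$ be the supremum of the contraction number over all mesh sizes and time steps. As $d\to\infty$:

1. With $l$ damped Jacobi steps and one weight for all levels, the best Galerkin cycle has $1-\delta^*\sim 4l\,d^{-1}(2/3)^d$. The geometric cycle with a fixed weight $\omega\le 3/4$ has $1-\delta^*\sim 2l\omega/d$.
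2. With one lexicographic Gauss–Seidel step before and after the correction, the Galerkin cycle has $1-\delta^*\sim\frac{125}{54}\log_2(3/2)\,d^2(2/3)^d$. The geometric cycle has $1-\delta^*\sim4/d$.

Both Galerkin cycles are exponentially slow already for the Poisson equation. We also construct a Galerkin V-cycle, with level-dependent Jacobi weights and $d$ smoothing steps on the finest grid only, that has $\delta^*\le1/2$ in every dimension, although its own coarse-level cycles can be exponentially slow.

## 1 Introduction

Classical V-cycle theory derives a contraction number from a smoothing condition and an approximation condition imposed on every level [2, 3, 11]. Chen, Deng and Serra-Capizzano [6] verified such conditions for Toeplitz tridiagonal matrices and for a class of block tridiagonal matrices, using Galerkin coarse operators and $l$ damped Jacobi steps. They obtained the bound $m_0/(2l\omega+m_0)$ on every level. For their Feynman–Kac schemes, $m_0=16$ and $\omega\le1/2$ in 1D, while $m_0=1536$ and $\omega\le1/4$ in 2D. They found the Galerkin and geometric strategies almost indistinguishable numerically, and remarked that the former is in general more robust. The conditions that the two strategies place on the transfer operators are compared in [7].

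The equation in [6] is posed in any dimension. With a constant functional it reads
$$
{}^s_cD_t^\alpha G=\kappa_\alpha\Delta G,\qquad 0<\alpha<1, \tag{1.1}
$$
where ${}^s_cD_t^\alpha$ is the Caputo fractional substantial derivative. On a cube in $\mathbb R^d$ with Dirichlet conditions, each step of the centered scheme of [6] requires a solve with a multiple of
$$
A=\sigma I+\mathbf L,\qquad \mathbf L=L_1+\dots+L_d,\qquad \sigma=\frac{c_1h^2}{\kappa_\alpha\tau^\alpha}. \tag{1.2}
$$
Here $L_r$ is $\mathrm{tridiag}(-1,2,-1)$ acting in direction $r$, and $c_1>0$ is the leading weight of the time discretization. We ask how much of the deterioration from 1D to 2D is unavoidable as $d$ grows, and whether the two strategies remain equivalent.

Multilevel methods in high dimensions have been studied from several directions. Bin Zubair, Oosterlee and Wienands [1] give a Fourier smoothing analysis and coarsening strategies for general $d$. Hackbusch [9] discusses multigrid in tensor formats. For additive preconditioners, Griebel and Hullmann [8] construct one with condition number independent of $d$, and Jiang, Park and Xu [10] prove polynomial bounds for BPX on simplicial meshes. The relation between level-by-level V-cycle bounds and two-grid convergence is analyzed by Napov and Notay [12]. To our knowledge, neither the asymptotics in $d$ of the Galerkin V-cycle nor an exponential separation of the two strategies has been established before.

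Our main results are the following asymptotic values of $1-\delta^*$ as $d\to\infty$, where $\delta^*$ is the worst contraction number over all grids and all $\sigma\ge0$.

| Smoother | Geometric | Galerkin |
|---|---|---|
| Jacobi, fixed $l$, one weight | $2l\omega/d$ for fixed $\omega\le3/4$ | $4l\,d^{-1}(2/3)^d$, optimized over $\omega$ |
| Lexicographic Gauss–Seidel, $l=1$ | $4/d$ | $\frac{125}{54}\log_2(\frac32)\,d^2(2/3)^d$ |

We also show that any extension of the two conditions of [6] to dimension $d$ must have $m_0/\omega\ge3^d$. With lexicographic Gauss–Seidel smoothing, no fixed cycle index removes the exponential loss. Level-dependent Jacobi weights do remove it, but no bound valid for the cycles on all levels can show this. We prove it by comparing the Galerkin cycle with the inverses of the geometric matrices.

Section 2 develops this comparison and the estimates that are linear in $d$. Sections 3 and 4 treat the Galerkin MGM with Jacobi and Gauss–Seidel smoothing. Section 5 returns to (1.1), and Section 6 lists the remaining questions.

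## 2 Uniform convergence of V-cycle MGM in $d$ dimensions

Let $d\ge2$, $K\ge2$ and $\sigma\ge0$. We number the grids by their depth $j=0,\dots,K-1$, with $j=0$ the finest. Put $n_j=2^{K-j}$. Let $\mathcal B_j$ be the space of functions on $\{1,\dots,n_j-1\}^d$, extended by zero, with inner product $(u,v)=n_j^{-d}\sum u\bar v$ and norm $\|\cdot\|$. Let $P:\mathcal B_{j+1}\to\mathcal B_j$ be multilinear interpolation. Its adjoint $R=2^{-d}P^T$ is full weighting.

An orthonormal basis of $\mathcal B_j$ is given by the sine modes
$$
\varphi_\theta(\mathbf k)=\prod_{r=1}^d\sqrt2\sin(\theta_rk_r),\qquad \theta\in\{\pi/n_j,\dots,(n_j-1)\pi/n_j\}^d .
$$
They satisfy $L_r\varphi_\theta=\ell(\theta_r)\varphi_\theta$, where $\ell(t)=4\sin^2(t/2)$.

For $\theta\in(0,\pi/2)^d$ and $\mathcal I\subset\{1,\dots,d\}$, let $\theta^{\mathcal I}$ be obtained by replacing $\theta_r$ with $\pi-\theta_r$ for $r\in\mathcal I$. With $p(\theta)=\prod_r\cos^2(\theta_r/2)$, the standard relations [13] are
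$$
P\varphi_{2\theta}=\sum_{\mathcal I}(-1)^{|\mathcal I|}p(\theta^{\mathcal I})\varphi_{\theta^{\mathcal I}},\qquad
R\varphi_{\theta^{\mathcal I}}=(-1)^{|\mathcal I|}p(\theta^{\mathcal I})\varphi_{2\theta},\qquad \sum_{\mathcal I}p(\theta^{\mathcal I})=1. \tag{2.1}
$$
We call the span of the $\varphi_{\theta^{\mathcal I}}$ a harmonic space. If some $\theta_r=\pi/2$, then $R\varphi_\theta=0$.

The geometric and Galerkin hierarchies are, respectively,
$$
\widetilde A_j=\sigma I+4^{-j}\mathbf L\qquad\text{and}\qquad \widehat A_0=A,\quad \widehat A_{j+1}=R\widehat A_jP. \tag{2.2}
$$
We write $A_j$ for the hierarchy in use and $D_j$ for its constant diagonal entry. The notation $(\cdot,\cdot)_A$, $\|\cdot\|_A$ refers to $A_j$ on the grid concerned. Set
$$
b_j=\frac{1-4^{-j}}6,\qquad a_j=1-2b_j=\frac23\Big(1+\frac{4^{-j}}2\Big),\qquad \eta_j=d\,a_j^{d-1},\qquad \eta=d\Big(\frac23\Big)^{d-1}. \tag{2.3}
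$$
Thus $\eta_j$ decreases to $\eta$.

**Lemma 2.1.** *With $H_r=I-b_jL_r$ and $F=\sum_rL_r\prod_{q\ne r}H_q$,*
$$
\widehat A_j=\sigma\prod_rH_r+4^{-j}F,\qquad \widehat D_j=\sigma a_j^d+2\cdot4^{-j}\eta_j. \tag{2.4}
$$
*Moreover:*

*(a) $3^{-d}\widetilde A_j\le\widehat A_j\le\widetilde A_j$, and $RA_jP\le A_{j+1}$ for both hierarchies.*

*(b) For $j\ge1$, $\|F\|\le4$ in any number of variables, so $\lambda_{\max}(\widehat A_j)\le\sigma+4^{1-j}$.*

*(c) $\lambda_{\max}(\widehat A_j)\le(3/2)^d\widehat D_j$ for all $j$.*

*Proof.* In one variable, $RP=I-L/8$ and $RLP=L/4$. Tensor products and induction give (2.4), as in [6] for $d=2$. All factors in (2.4) are diagonal in the sine basis and $\frac13I\le H_r\le I$. This gives the first part of (a). Its case $j=1$, with $\sigma$ replaced by $4^j\sigma$, gives $R\widetilde A_jP\le\widetilde A_{j+1}$.

An eigenvalue of $F$ is affine in each $\ell(\theta_r)\in[0,4]$. At a vertex of the cube with $i$ coordinates equal to $4$, its value is $4i(1-4b_j)^{i-1}$. For $j\ge1$ this is at most $4i\,2^{1-i}\le4$, which proves (b).

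For $j\ge1$, (c) follows from (b) and $\widehat D_j\ge(2/3)^d(\sigma+3d\,4^{-j})$. For $j=0$, use $\lambda_{\max}(A)\le2D_0$. ∎

**Algorithm 1 (V-cycle).** Put $B_{K-1}=A_{K-1}^{-1}$. For $j\le K-2$, compute $u=B_jf$ from $u=0$ as follows.

1. Repeat $u\leftarrow u+W_j^{-1}(f-A_ju)$ $l$ times.
2. Set $u\leftarrow u+PB_{j+1}R(f-A_ju)$.
3. Repeat $u\leftarrow u+W_j^{-T}(f-A_ju)$ $l$ times.

A *scalar smoother* has $W_j^{-1}=\zeta_jI$ with $\zeta_j>0$. Damped Jacobi with weight $\omega$ is the case $\zeta_j=\omega/D_j$. *Gauss–Seidel* has $W_j=D_jI+N_j$, where $N_j$ is the strictly lower triangular part of $A_j$ in lexicographic order, the first coordinate being the most significant.

Let $E_j=I-B_jA_j$ and $\delta=\delta(K,\sigma)=\|E_0\|_A$. Define
$$
\delta^*=\sup_{K\ge2,\ \sigma\ge0}\delta(K,\sigma),\qquad \delta_*=\liminf_{K\to\infty,\ \sigma\to0}\delta(K,\sigma)\le\delta^* .
$$
The value $\sigma=0$ is allowed in the lower limit, so lower bounds for $\delta_*$ apply to the Poisson equation.

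Put $G_j=I-W_j^{-1}A_j$, let $G_j^*$ be its $A_j$-adjoint, and put $\Pi_j=A_{j+1}^{-1}RA_j$. Then
$$
E_j=(G_j^*)^l\big(I-P(I-E_{j+1})\Pi_j\big)G_j^l,\qquad E_{K-1}=0. \tag{2.5}
$$
For the sequence
$$
\bar e_j=G_j^le_j,\qquad e_{j+1}=\Pi_j\bar e_j, \tag{2.6}
$$
formula (2.5) gives
$$
((I-E_j)e_j,e_j)_A=\|e_j\|_A^2-\|\bar e_j\|_A^2+((I-E_{j+1})e_{j+1},e_{j+1})_A, \tag{2.7}
$$
$$
(E_je_j,e_j)_A=\sum_{i=j}^{K-2}\big(\|\bar e_i\|_A^2-\|e_{i+1}\|_A^2\big). \tag{2.8}
$$
By Lemma 2.1(a), $\|\Pi_je\|_A^2=(e,P\Pi_je)_A\le\|e\|_A\|\Pi_je\|_A$. So every term in (2.8) is nonnegative, and $E_j$ is $A_j$-selfadjoint and positive semidefinite. In particular, $\delta$ is the spectral radius of $E_0$.

For Gauss–Seidel, $W_j+W_j^T=A_j+D_jI$. With $y=W_j^{-1}A_je$ this gives
$$
\|e\|_A^2-\|G_je\|_A^2=D_j\|y\|^2,\qquad A_jG_je=-N_j^Ty,\qquad \|W_j^{-1}\|\le2/D_j. \tag{2.9}
$$
The transposed statements hold for $G_j^*$.

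### 2.1 A comparison framework for the MGM

The geometric matrices have an approximation property whose constant does not depend on $d$.

**Lemma 2.2.** *With $\Lambda_j=\sigma+2\cdot4^{-j}$, we have $\widetilde A_j^{-1}-P\widetilde A_{j+1}^{-1}R\le\Lambda_j^{-1}I$.*

*Proof.* Multiply both matrices and $\Lambda_j$ by $4^{j-1}$, and put $\mu=4^{j-1}\sigma$, $\Lambda=\mu+\frac12$. A mode with some $\theta_r=\pi/2$ then has eigenvalue at least $\Lambda$, so only the harmonic spaces need attention.

On such a space put $s_r=\sin^2(\theta_r/2)$, $S=\sum s_r$ and $Q=\sum s_r^2$. Let $S_{\mathcal I}$ and $p_{\mathcal I}$ be the values of $S$ and $p$ at $\theta^{\mathcal I}$. The fine eigenvalues are $\mu+S_{\mathcal I}$, and the coarse one is $\lambda_c=\mu+S-Q$. After absorbing the signs in (2.1), we must show
$$
\sum_{\mathcal I}\alpha_{\mathcal I}x_{\mathcal I}^2+\frac1{\lambda_c}\Big(\sum_{\mathcal I}p_{\mathcal I}x_{\mathcal I}\Big)^2\ge0,\qquad \alpha_{\mathcal I}=\frac{S_{\mathcal I}-1/2}{\Lambda(\mu+S_{\mathcal I})}.
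$$
We have $\alpha_{\mathcal I}>0$ for $\mathcal I\ne\emptyset$, so we may assume $S<1/2$. By the Cauchy–Schwarz inequality,
$$
p_\emptyset^2x_\emptyset^2\le\Big(\lambda_c+\sum_{\mathcal I\ne\emptyset}\frac{p_{\mathcal I}^2}{\alpha_{\mathcal I}}\Big)\Big(\frac1{\lambda_c}\Big(\sum_{\mathcal I}p_{\mathcal I}x_{\mathcal I}\Big)^2+\sum_{\mathcal I\ne\emptyset}\alpha_{\mathcal I}x_{\mathcal I}^2\Big).
$$
It therefore suffices to bound the first factor by $p_\emptyset^2/|\alpha_\emptyset|$.

We have $p_\emptyset\ge1-S$, and $S_{\mathcal I}\ge1-S$ for $\mathcal I\ne\emptyset$. Since $\sum_{\mathcal I\ni r}p_{\mathcal I}=s_r$, also $\sum_{\mathcal I\ne\emptyset}p_{\mathcal I}^2\le Q$. As $\alpha_{\mathcal I}$ increases with $S_{\mathcal I}$,
$$
\begin{aligned}
\frac{p_\emptyset^2}{|\alpha_\emptyset|}-\sum_{\mathcal I\ne\emptyset}\frac{p_{\mathcal I}^2}{\alpha_{\mathcal I}}
&\ge\frac{2\Lambda}{1-2S}\big[(1-S)^2(\mu+S)-Q(\mu+1-S)\big]\\
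&=\frac{2\Lambda}{1-2S}\big[(1-2S)\lambda_c+(S^2-Q)(\mu+S)\big]\ge\lambda_c. \qquad ∎
\end{aligned}
$$

For the geometric hierarchy, the next lemma is the classical induction of [2, 4, 11]. The new point is that a Galerkin cycle can be compared with $\widetilde A_j^{-1}$ instead of $\widehat A_j^{-1}$. The number of smoothing steps may depend on $j$.

**Lemma 2.3.** *Assume that the hierarchy is geometric or that all smoothers are scalar. Let $m>0$, and suppose that for $j_1\le j\le K-2$ and all $e_j\in\mathcal B_j$,*
$$
\|A_j\bar e_j\|^2\le m\Lambda_j\big(\|e_j\|_A^2-\|\bar e_j\|_A^2\big). \tag{2.10}
$$
*Then $B_j\ge(1+m)^{-1}\widetilde A_j^{-1}$ for $j\ge j_1$. If $j_1=0$, then $\delta\le m/(1+m)$.*

*Proof.* The bound holds for $j=K-1$ by Lemma 2.1(a). Suppose it holds for $j+1$. Put $f=A_je_j$, $\bar f=A_j\bar e_j$ and $\mathcal D=\|e_j\|_A^2-\|\bar e_j\|_A^2$. We claim that
$$
(\widetilde A_j^{-1}f,f)-(\widetilde A_j^{-1}\bar f,\bar f)\le\mathcal D .
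$$
This is an equality when $A_j=\widetilde A_j$. For a scalar smoother it holds mode by mode, because $\widetilde A_j^{-1}\le A_j^{-1}$ and (2.10) places the eigenvalues of $G_j$ in $[-1,1]$.

Now (2.7), Lemma 2.2 and (2.10) give
$$
(B_jf,f)=\mathcal D+(B_{j+1}R\bar f,R\bar f)\ge\mathcal D+\frac{(\widetilde A_j^{-1}\bar f,\bar f)-m\mathcal D}{1+m}\ge\frac{(\widetilde A_j^{-1}f,f)}{1+m}.
$$
The last assertion follows from $A_0=\widetilde A_0$. ∎

For a scalar smoother, let $x=\zeta_j\lambda\in(0,2)$, where $\lambda$ is an eigenvalue of $A_j$. Since $1-(1-x)^{2l}\ge l\,x(2-x)(1-x)^{2l-2}$, condition (2.10) holds provided that
$$
\frac{(1-x)^2}{2-x}\le m\,l\,\zeta_j\Lambda_j\quad\text{for all such }x. \tag{2.11}
$$
The left side is at most $1/2$ when $x\le3/2$.

**Lemma 2.4.** *For either hierarchy, Jacobi smoothing with weight $\omega$ gives $\delta_*\ge(1-\omega/d)^{2l}\ge1-2l\omega/d$. Gauss–Seidel smoothing with $l=1$ gives $\delta_*\ge1-4/d$.*

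*Proof.* Let $\varphi=\varphi_\theta$ with $\theta=(\pi/2,\pi/n_0,\dots,\pi/n_0)$. Its eigenvalue $\lambda$ tends to $2$ as $K\to\infty$ and $\sigma\to0$. Since $\Pi_0\varphi=0$ and $\Pi_0$ is an energy contraction, (2.8) gives
$$
(E_0e_0,e_0)_A\ge(\bar e_0,\varphi)_A^2/\|\varphi\|_A^2 .
$$
Taking $e_0=(G_0^*)^l\varphi$, we obtain $\delta\ge\|(G_0^*)^l\varphi\|_A^2/\|\varphi\|_A^2$. For Jacobi this quotient equals $(1-\omega\lambda/D_0)^{2l}$. For Gauss–Seidel it is at least $1-4\lambda/D_0$, by (2.9). Finally, $D_0\to2d$. ∎

### 2.2 Convergence estimates that are linear in $d$

**Theorem 2.5.** *For the geometric MGM with Jacobi smoothing and $0<\omega\le3/4$,*
$$
1-\frac{2l\omega}d\le\delta_*\le\delta^*\le\frac d{d+2l\omega}.
$$
*For the geometric MGM with Gauss–Seidel smoothing and $l=1$,*
$$
1-\frac4d\le\delta_*\le\delta^*\le\frac d{d+4}.
$$

*Proof.* For Jacobi, $x\le2\omega\le3/2$ and $\zeta_j\Lambda_j\ge\omega/d$. So (2.11) holds with $m=d/(2l\omega)$. For Gauss–Seidel, $\|N_j\|^2\le d^2\,16^{-j}\le\frac d4D_j\Lambda_j$. So (2.9) gives (2.10) with $m=d/4$. Apply Lemmas 2.3 and 2.4. ∎

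**Theorem 2.6.** *Consider the Galerkin MGM with $l_0$ steps of size $\zeta_0=(\sigma+4d)^{-1}$ on the finest grid, and one step of size $\zeta_j=(\sigma+4^{1-j})^{-1}$ at each depth $j\ge1$. Then*
$$
\delta^*\le\max\Big\{\frac d{d+l_0},\frac12\Big\},\qquad \|E_j\|_A\le1-\tfrac12\,3^{-d}\quad(j\ge1).
$$
*In particular, $l_0=d$ gives $\delta^*\le1/2$ in every dimension.*

*Proof.* By Lemma 2.1(b), $x\le1$ at every depth. Also $\zeta_0\Lambda_0\ge1/(2d)$, and $\zeta_j\Lambda_j\ge1/2$ for $j\ge1$. Thus (2.11) holds with $m=d/l_0$ for $j=0$ and with $m=1$ for $j\ge1$. Lemma 2.3 gives the first bound. With $j_1=1$ it gives $B_j\ge\frac12\widetilde A_j^{-1}\ge\frac12 3^{-d}\widehat A_j^{-1}$, which is the second. ∎

## 3 Lower bounds for the Galerkin MGM with Jacobi smoothing

In Sections 3 and 4, $A_j=\widehat A_j$.

### 3.1 Estimates that hold on every level

The conditions used in [6] require, in the present notation,
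$$
\omega D_j^{-1}I\le A_j^{-1},\qquad \|(I-P\Pi_j)e\|_A^2\le m_0D_j^{-1}\|A_je\|^2\quad\forall e\in\mathcal B_j. \tag{3.1}
$$

**Theorem 3.1.** *Fix $\sigma>0$. If (3.1) holds for all $K$ and $j$, then $\omega\le(2/3)^d$ and $m_0\ge2^d$. Moreover, for $l$ steps of any scalar smoothers with $\zeta_j\le2/\lambda_{\max}(A_j)$,*
$$
\liminf_{j\to\infty}\,\liminf_{K\to\infty}\|E_j\|_A\ge(1-2\cdot3^{-d})^{2l}.
$$

*Proof.* Fix $j$ and let $K\to\infty$. The eigenvalue of the lowest sine mode tends to $\sigma$, so $\liminf\lambda_{\max}(A_j)\ge\sigma$.

Let $e=\varphi_\theta$ with all $\theta_r=\pi-\pi/n_j$. Its eigenvalue tends to
$$
\lambda_j^\circ=\sigma(1-4b_j)^d+4^{1-j}d(1-4b_j)^{d-1}.
$$
Since $p(\theta)\to0$ and $A_{j+1}\ge3^{-d}\sigma I$, we have $\|\Pi_je\|_A\to0$. Hence (3.1) forces $\omega\le D_j/\sigma$ and $m_0\ge D_j/\lambda_j^\circ$. Likewise, (2.8) gives $\liminf_K\|E_j\|_A\ge(1-2\lambda_j^\circ/\sigma)^{2l}$ whenever $2\lambda_j^\circ<\sigma$. As $j\to\infty$, we have $\lambda_j^\circ\to3^{-d}\sigma$ and $D_j\to(2/3)^d\sigma$. ∎

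Thus the bound $m_0/(2l\omega+m_0)$ can never be smaller than $1-2l\,3^{-d}$, and the order $3^{-d}$ in Theorem 2.6 is sharp. That theorem also shows that slow coarse-level cycles do not imply a slow cycle on the finest grid. A lower bound for $\delta$ therefore requires following one error through all levels.

### 3.2 The contraction number on the finest grid

For $\theta\in\mathbb R^d$, the generating function of $F$ is
$$
f_j(\theta)=\sum_r\ell(\theta_r)\prod_{q\ne r}\big(1-b_j\ell(\theta_q)\big)\le|\theta|^2 .
$$
It is positive outside $2\pi\mathbb Z^d$. Let $g_j(\theta)$ be the amplification factor of one smoothing step for the wave $e^{\mathrm i\theta\cdot\mathbf k}$ on the infinite grid, at $\sigma=0$. The next lemma transfers this Fourier calculation to the Dirichlet problem. The use of localized waves for this purpose is standard; see [5].

**Lemma 3.2.** *Let the smoother be Gauss–Seidel, or Jacobi with a fixed weight. Let $\theta^{(j)}=2^j\theta^{(0)}\notin2\pi\mathbb Z^d$ for $0\le j<J$. Put*
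$$
\phi_j=\frac{4p(\theta^{(j)})^2f_j(\theta^{(j)})}{f_{j+1}(\theta^{(j+1)})},\qquad \mathcal E_0=1,\qquad \mathcal E_{j+1}=\phi_j|g_j(\theta^{(j)})|^{2l}\mathcal E_j,
$$
*where $\phi_{J-1}=0$ if $\theta^{(J)}\in2\pi\mathbb Z^d$. There are complex vectors $e_0$ with $\|e_0\|_A=1$ such that, as $K\to\infty$ and $\sigma\to0$, the sequence (2.6) satisfies*
$$
\|e_j\|_A^2\to\mathcal E_j\quad(j\le J),\qquad \|\bar e_j\|_A^2\to|g_j(\theta^{(j)})|^{2l}\mathcal E_j\quad(j<J).
$$

The proof is given in the Appendix.

**Theorem 3.3.** *Consider the Galerkin MGM with $l$ Jacobi steps and the same weight $\omega=\kappa(2/3)^d>0$ on all levels.*

*(i) If $\kappa<2$, then $\delta^*\le m/(1+m)$ with*
$$
m=\frac1l\max\Big\{\frac d{2\omega},\frac3{2-\kappa}\Big\}.
$$
*If $\kappa\le3/2$, then $\delta^*\le d/(d+2l\omega)$.*

*(ii) If $\kappa>2$, then $\delta(K,\sigma)\to\infty$ as $K\to\infty$ for every fixed $\sigma>0$ outside a countable set.*

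*(iii) For fixed $l$,*
$$
1-\inf_{\omega>0}\delta^*\sim\frac{4l}d\Big(\frac23\Big)^d\qquad(d\to\infty).
$$

*(iv) For every $\omega>0$, $\delta_*\ge1-6l(2/3)^d$.*

*Proof.* (i) We verify (2.11). By Lemma 2.1(c), $x\le\kappa$. Since $D_j\le d\Lambda_j$, we have $\zeta_j\Lambda_j\ge\omega/d$. So the values $x\le3/2$ require only $m\ge d/(2l\omega)$.

Suppose $x=\zeta_j\lambda>3/2$. Then $\lambda\le4\Lambda_j$. For $j\ge1$ this follows from Lemma 2.1(b). For $j=0$, the inequalities $3/2<2\omega<4(2/3)^d$ force $d=2$, so $\lambda\le\sigma+8$. Hence $\zeta_j\Lambda_j>1/3$. The left side of (2.11) is at most $1/(2-\kappa)$, so (2.11) holds. Apply Lemma 2.3.

(ii) Let $\varphi_j$ be the lowest sine mode at depth $j$. Let $\lambda_j$ be its eigenvalue, and put $p_j=\cos^{2d}(\pi/(2n_j))$ and $g_j=1-\omega\lambda_j/D_j$. Starting from $e_0=\varphi_0$, (2.1) gives
$$
\bar e_j=\frac{\lambda_0}{\lambda_j}\Big(\prod_{i<j}p_i\Big)\Big(\prod_{i\le j}g_i^l\Big)\varphi_j\qquad(j\le K-2).
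$$
The quotient $\lambda_0/\lambda_j$ and the first product are bounded below by positive numbers independent of $j$ and $K$.

We have $\lambda_i\ge\sigma(1-\pi^2/(6n_i^2))^d$ and $D_i\to(2/3)^d\sigma$. As $\kappa>2$, there are $j_1\ge2$ and $\epsilon>0$, independent of $K$, such that
$$
|g_i|\ge1+\epsilon\qquad\text{for } j_1\le i\le K-j_1 .
$$
For $i<j_1$, $g_i\to1-\omega\sigma/D_i$ as $K\to\infty$. By (2.4), for each $i$ this limit vanishes for at most one $\sigma$. Excluding these values for all $i$, we conclude that $\|\bar e_j\|\to\infty$ for $j=K-j_1$.

By (2.8) and Lemma 2.1(a),
$$
(E_0e_0,e_0)_A\ge\|(I-P\Pi_j)\bar e_j\|_A^2\ge3^{-d}\sigma\,\|\bar e_j\|^2\operatorname{dist}(\varphi_j,P\mathcal B_{j+1})^2 .
$$
The distance is positive by (2.1), and it depends only on $j_1$ and $d$. Since $\|e_0\|_A$ is bounded, $\delta\to\infty$.

(iii) By (ii), only $\kappa\le2$ matters. For these weights, Lemma 2.4 gives $1-\delta^*\le4l\,d^{-1}(2/3)^d$. For $\kappa=2-1/d$ and large $d$, part (i) has $m=d/(2l\omega)$, which gives the matching bound.

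(iv) If $\omega\le2\eta=3d(2/3)^d$, use Lemma 2.4. Otherwise choose $j_1$ with $\omega>2\eta_{j_1}$. We apply Lemma 3.2 with $\theta^{(j)}=(t_j,0,\dots,0)$, for which
$$
g_j(\theta^{(j)})=1-\frac{\omega\,\ell(t_j)}{2\eta_j},\qquad \phi_j=\cos^2(t_j/2).
$$
Take $t_{j_1}\equiv2\pi/3\pmod{2\pi}$. For $j\ge j_1$ we then have $\ell(t_j)=3$, $\phi_j=1/4$ and $|g_j|\ge3\omega/(2\eta_{j_1})-1>2$.

For $j=j_1-1,\dots,0$, the congruence $2t_j\equiv t_{j+1}$ has two solutions modulo $2\pi$. Neither is a multiple of $\pi/2$, so $\phi_j\ne0$ and the two values of $\ell(t_j)$ differ. Choose a solution with $g_j\ne0$. Then $\mathcal E_j\to\infty$. By (2.8), $\delta_*\ge\frac34|g_j|^{2l}\mathcal E_j$ for every $j\ge j_1$, so $\delta_*=\infty$. ∎

## 4 Sharp estimates for the Galerkin MGM with Gauss–Seidel smoothing

Gauss–Seidel has no weight to choose and never increases the energy, so it slows down for a different reason. For $\theta=(t,0,\dots,0)$, formula (4.1) below gives
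$$
g_j(\theta)=\frac{\eta_j-1+e^{\mathrm it}}{\eta_j+1-e^{-\mathrm it}}.
$$
On every coarse grid $\eta_j$ is exponentially small in $d$. Unless $t$ is comparably small, $g_j$ is close to $e^{\mathrm it}$: a sweep translates the error by one cell and hardly damps it.

At depth $j$, write $a=a_j$ and $b=b_j$, and define
$$
\beta_r^{(j)}=2(r-1)a^{r-2}b-a^{r-1}\qquad(r\ge1).
$$
Let $|\beta^{(j)}|$ be the $\ell^2$ norm of this infinite sequence, for $j\ge1$. As $j\to\infty$, the sequence converges in $\ell^2$ to $\beta$, where
$$
\beta_r=\frac{r-3}2\Big(\frac23\Big)^{r-1},\qquad |\beta|^2=\frac14\sum_{i\ge0}(i-2)^2\Big(\frac49\Big)^i=\frac{162}{125}.
$$
Let $(Z_ru)(\mathbf k)=u(\mathbf k-\mathbf e_r)$ and $H_{>r}=\prod_{q>r}H_q$. Let $F_{>r}$ be the operator $F$ formed in the variables $r+1,\dots,d$ only.

**Lemma 4.1.** *We have*
$$
N_j=\sigma\sum_{r=1}^da^{r-1}bZ_rH_{>r}+4^{-j}\sum_{r=1}^dZ_r\big(\beta_r^{(j)}H_{>r}+a^{r-1}bF_{>r}\big). \tag{4.1}
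$$
*For $j\ge1$, $\|N_j\|\le\sigma+10\cdot4^{-j}$, and*
$$
\|N_jw\|\le\sigma\|w\|+4^{-j}\Big(\eta_j\|w\|+|\beta^{(j)}|(\mathbf Lw,w)^{1/2}+2\|\mathbf Lw\|\Big). \tag{4.2}
$$

*Proof.* Classify the entries of $\prod H_r$ by the first coordinate in which the row and column indices differ. This shows that its strictly lower part is $\sum_ra^{r-1}bZ_rH_{>r}$. Next, $F$ is the derivative at $\epsilon=0$ of $\prod(H_r+\epsilon L_r)$, whose factors have diagonal $a+2\epsilon$ and off-diagonal $b-\epsilon$. Differentiating the formula for the lower part gives (4.1).

This perturbation preserves $a+2b=1$. Differentiating $\sum_{r\le d}a^{r-1}b=(1-a^d)/2$ therefore gives $\sum_{r\le d}\beta_r^{(j)}=-\eta_j$.

For $j\ge1$ we have $\sum_r|\beta_r^{(j)}|\le2/(1-a)\le8$, $\sum_ra^{r-1}b\le1/2$ and $\|F_{>r}\|\le4$. These give the bound on $\|N_j\|$. The second sum in (4.1) equals
$$
-\eta_jI+\sum_r\beta_r^{(j)}(Z_r-I)+\sum_rZ_r\big(\beta_r^{(j)}(H_{>r}-I)+a^{r-1}bF_{>r}\big).
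$$
Here $\|(Z_r-I)w\|^2\le(L_rw,w)$. Also $0\le I-H_{>r}\le\mathbf L/6$ and $0\le F_{>r}\le\mathbf L$, and these operators are all diagonal in the sine basis. The Cauchy–Schwarz inequality and $8/6+1/2<2$ give (4.2). ∎

Put
$$
c_*=\frac{3\log_2(3/2)}{|\beta|^2}=\frac{125}{54}\log_2\frac32=1.354\ldots
$$

### 4.1 Lower bound for the contraction number

**Lemma 4.2.** *For all $d\ge2$ and $l\ge1$, $1-\delta_*\le3l\,d(d+1)(2/3)^d$. As $d\to\infty$,*
$$
1-\delta_*\le(c_*+o(1))\,l\,d^2(2/3)^d .
$$

*Proof.* By (4.1) and $W_j+W_j^T=A_j+D_jI$, the symbol of $4^jW_j$ at $\sigma=0$ is $\eta_j+f_j/2-\mathrm iY_j$, where
$$
Y_j(\theta)=\sum_r\sin\theta_r\big(\beta_r^{(j)}H_{>r}(\theta)+a^{r-1}bF_{>r}(\theta)\big)
$$
and $H_{>r}(\theta)$, $F_{>r}(\theta)$ denote symbols. Hence
$$
\varepsilon_j(\theta):=1-|g_j(\theta)|^2=\frac{2\eta_jf_j}{(\eta_j+f_j/2)^2+Y_j^2}\le\frac{2|\theta|^2}{\eta_j}. \tag{4.3}
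$$
For $\theta=(t,0,\dots,0)$ we have $f_j=\ell(t)$ and $Y_j=-\sin t$. Then $f_j^2/4+Y_j^2=f_j$, so
$$
\varepsilon_j(t,0,\dots,0)\le2\eta_j. \tag{4.4}
$$

Fix a finitely supported integer vector $\mathbf n$ that has an odd entry and satisfies $\beta\cdot\mathbf n\ne0$. Let $d$ be large enough to contain its support, and put $\vartheta_i=2^{-i}\pi\mathbf n$ for $i\ge0$. Apply Lemma 3.2 with $\theta^{(j)}=\vartheta_{J-1-j}$. Then $\theta^{(J)}\in2\pi\mathbb Z^d$, so $\mathcal E_J=0$. Also $\mathcal E_j\le1$, because $G_j$ and $\Pi_j$ are energy contractions. Summing (2.7) gives
$$
1-\delta_*\le l\sum_{j<J}\varepsilon_j(\theta^{(j)})=l\sum_{i<J}\varepsilon_{J-1-i}(\vartheta_i). \tag{4.5}
$$
Let $J\to\infty$. By (4.3), dominated convergence applies, and
$$
1-\delta_*\le l\sum_{i\ge0}\varepsilon_\infty(\vartheta_i).
$$
The index $\infty$ refers to $a=2/3$, $b=1/6$ and $\eta_\infty=\eta$.

For $\mathbf n=\mathbf e_1$, use (4.4) for $i<d$ and (4.3) for $i\ge d$. The sum is at most
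$$
2\eta d+\frac{8\pi^2}{3\eta}4^{-d}\le2\eta(d+1),
$$
which is the first assertion.

For general $\mathbf n$, use $\varepsilon_\infty\le2\eta\Phi$, where $\Phi=f_\infty/(f_\infty^2/4+Y_\infty^2)$. The numbers $\Phi(\vartheta_i)$ are finite and independent of $d$. Since $f_\infty(\theta)=|\theta|^2+O(|\theta|^4)$ and $Y_\infty(\theta)=\beta\cdot\theta+O(|\theta|^3)$, they tend to $|\mathbf n|^2/(\beta\cdot\mathbf n)^2$ as $i\to\infty$. We use this bound for $i\le\log_2(1/\eta)$. By (4.3), the remaining terms sum to $O(|\mathbf n|^2\eta)$. Hence, as $d\to\infty$,
$$
1-\delta_*\le2l\,\eta\log_2(1/\eta)\Big(\frac{|\mathbf n|^2}{(\beta\cdot\mathbf n)^2}+o(1)\Big).
$$
Finally, $2\eta\log_2(1/\eta)\sim3\log_2(3/2)\,d^2(2/3)^d$. The infimum of $|\mathbf n|^2/(\beta\cdot\mathbf n)^2$ is $|\beta|^{-2}$, as one sees by taking primitive integer multiples of the truncations of $\beta$. ∎

### 4.2 Upper bound for the contraction number

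The next lemma is one half of the Xu–Zikatanov identity [14]. We include a direct proof.

**Lemma 4.3.** *Let $l=1$. Suppose that for every real $v\in\mathcal B_0$ there are $u_j\in\mathcal B_j$ with $u_0=v$, $u_{K-1}=0$ and*
$$
\sum_{j=0}^{K-2}D_j^{-1}\|z_j\|^2\le\Gamma\|v\|_A^2,\qquad z_j=A_ju_j-N_j(u_j-Pu_{j+1}).
$$
*Then $1-\delta\ge1/\Gamma$.*

*Proof.* Take $e_0=v$ in (2.6) and put $y_j=W_j^{-1}A_je_j$. Since $W_j^T=A_j-N_j$,
$$
(e_j,u_j)_A-(e_{j+1},u_{j+1})_A=(W_jy_j,u_j)-(W_jy_j-A_jy_j,Pu_{j+1})=(y_j,z_j).
$$
Summation and the Cauchy–Schwarz inequality give $\|v\|_A^2\le\Gamma\sum_jD_j\|y_j\|^2$. By (2.7) and (2.9), this last sum is at most $((I-E_0)v,v)_A$. ∎

To reach the constant $c_*$, we spread each frequency over about $\log_2(1/\eta)$ levels. The device is a logarithmic cut-off, familiar from capacity estimates.

**Lemma 4.4.** *For $l=1$, $1-\delta^*\ge(c_*-o(1))\,d^2(2/3)^d$ as $d\to\infty$.*

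*Proof.* Below, $C$ denotes absolute constants, and all estimates are uniform in $K$ and $\sigma$. Fix $0<c<\log_2(3/2)$, and then $j_0\ge1$ with $2^ca_{j_0}<1$. Put $T=cd$. Then $2^T\eta_{j_0}\to0$ as $d\to\infty$, and we take $d$ so large that $2^T\eta_{j_0}\le1$.

*The decomposition.* Write $v=\sum_\xi v_\xi\varphi_\xi$. Put $t=(\sigma+|\xi|^2)^{1/2}$ and $x_j=2^jt$. For a function $X$ of $\xi$, let $\langle X\rangle=\sum_\xi X\,t^2v_\xi^2$. Then
$$
\|v\|_A^2\le\langle1\rangle\le\tfrac{\pi^2}4\|v\|_A^2 .
$$
Define
$$
\psi_0=1,\qquad \psi_j=\mathbf 1_{\{x_j<1\}}\quad(1\le j\le j_0),\qquad \psi_j=\min\Big\{1,\frac{\log_2^+(1/x_j)}T\Big\}\quad(j>j_0).
$$
This sequence is nonincreasing. Put $\Delta_j=\psi_j-\psi_{j+1}$ and
$$
u_j=\sum_\xi\psi_jv_\xi\varphi_{2^j\xi}.
$$
For $j\ge1$ only modes with $|2^j\xi|<1$ occur. Hence $u_j\in\mathcal B_j$ and $u_{K-1}=0$.

We have $u_j-Pu_{j+1}=w_j'+w_j''$, where
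$$
w_j'=\sum_\xi\Delta_jv_\xi\varphi_{2^j\xi},\qquad w_j''=\sum_\xi\psi_{j+1}v_\xi\big(\varphi_{2^j\xi}-P\varphi_{2^{j+1}\xi}\big).
$$
The terms of $w_j''$ lie in distinct harmonic spaces. By (2.1), $\|\varphi_\theta-P\varphi_{2\theta}\|^2\le2(1-p(\theta))^2\le|\theta|^4$. Therefore
$$
\|w_j''\|^2\le4^j\langle x_j^2\psi_{j+1}^2\rangle. \tag{4.6}
$$

*The finest grid.* If $\Delta_0\ne0$, then $t\ge1/2$. So $\|w_0'+w_0''\|^2\le C\langle1\rangle$. Also $\|A_0v\|^2\le2D_0\|v\|_A^2$, $\|N_0\|\le d$ and $D_0\ge2d$. Hence
$$
D_0^{-1}\|z_0\|^2\le Cd\,\|v\|_A^2. \tag{4.7}
$$

*A bound for $j\ge1$.* If $\sigma>4^{-j}$, then $u_j=u_{j+1}=0$ and $z_j=0$. Otherwise $\|N_j\|\le11\cdot4^{-j}$. On $\varphi_{2^j\xi}$, the eigenvalues of $A_j$, $\sigma I$ and $4^{-j}\mathbf L$ are all at most $t^2=2^{-j}x_jt$. Together with (4.6) and $\Delta_j,\psi_{j+1}\le\psi_j$, this gives
$$
\|A_ju_j\|+\|N_jw_j''\|+\sigma\|w_j'\|+4^{-j}\|\mathbf Lw_j'\|\le C\,2^{-j}\langle x_j^2\psi_j^2\rangle^{1/2}.
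$$
Moreover, $\|w_j'\|^2=4^j\langle\Delta_j^2/x_j^2\rangle$ and $(\mathbf Lw_j',w_j')\le4^j\langle\Delta_j^2\rangle$. Applying (4.2) to $w_j'$, we obtain
$$
2^j\|z_j\|\le|\beta^{(j)}|\langle\Delta_j^2\rangle^{1/2}+\langle(\eta_j/x_j)^2\Delta_j^2\rangle^{1/2}+C\langle x_j^2\psi_j^2\rangle^{1/2}. \tag{4.8}
$$
If $\Delta_j\ne0$, then $\psi_{j+1}<1$, and there are two cases:

- For $1\le j<j_0$, we have $x_j\ge1/2$, so $\eta_j/x_j\le2\eta_1\le C$.
- For $j\ge j_0$, we have $x_j>2^{-T-1}$, so $\eta_j/x_j\le2^{T+1}\eta_{j_0}$.

*The depths $1\le j\le j_0$.* Since $D_j\ge2\cdot4^{-j}\eta_j$ and $x_j\psi_j\le1$, (4.8) gives
$$
\sum_{1\le j\le j_0}D_j^{-1}\|z_j\|^2\le\frac{Cj_0}{\eta_{j_0}}\|v\|_A^2. \tag{4.9}
$$

*The depths $j>j_0$.* Here $0\le\Delta_j\le1/T$ and $\sum_j\Delta_j\le1$. The $x_j$ form a geometric sequence with ratio $2$. Thus, for each $\xi$,
$$
\sum_{j>j_0}\Delta_j^2\le\frac1T,\qquad \sum_{j>j_0}x_j^2\psi_j^2\le\frac1{T^2}\sum_{j:\,x_j<1}x_j^2\log_2^2\frac1{x_j}\le\frac C{T^2}.
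$$
Only modes with $t<2^{-j_0}$ contribute. From $\ell(s)\ge s^2(1-s^2/12)$ we get $\langle\mathbf 1_{\{t<2^{-j_0}\}}\rangle\le(1+4^{-j_0})\|v\|_A^2$. Put $\bar\beta=\sup_{j>j_0}|\beta^{(j)}|$. Minkowski's inequality in (4.8), with $D_j\ge2\cdot4^{-j}\eta$, yields
$$
\sum_{j>j_0}D_j^{-1}\|z_j\|^2\le\frac{1+4^{-j_0}}{2\eta T}\Big(\bar\beta+2^{T+1}\eta_{j_0}+\frac C{\sqrt T}\Big)^2\|v\|_A^2. \tag{4.10}
$$

*Conclusion.* We have $d^2\eta\to0$, and $\eta_{j_0}/\eta=(1+4^{-j_0}/2)^{d-1}$ grows exponentially. So the constants in (4.7) and (4.9) are $o(1/(d\eta))$. Lemma 4.3 and (4.10) now give
$$
\liminf_{d\to\infty}\frac{1-\delta^*}{2d\eta}\ge\frac c{(1+4^{-j_0})\bar\beta^2}.
$$
Let $j_0\to\infty$ and then $c\uparrow\log_2(3/2)$. Since $2d\eta=3d^2(2/3)^d$, the assertion follows. ∎

Lemmas 4.2 and 4.4, together with $\delta_*\le\delta^*$, prove the main result.

**Theorem 4.5.** *For the Galerkin V-cycle with lexicographic Gauss–Seidel smoothing and $l=1$,*
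$$
1-\delta^*\sim1-\delta_*\sim\frac{125}{54}\log_2\Big(\frac32\Big)\,d^2\Big(\frac23\Big)^d\qquad(d\to\infty).
$$

The cycle with index $\gamma$ is obtained by replacing $E_{j+1}$ with $E_{j+1}^\gamma$ in (2.5). The case $\gamma=2$ is the W-cycle.

**Theorem 4.6.** *For the Galerkin cycle with index $\gamma\ge2$ and $l$ lexicographic Gauss–Seidel steps,*
$$
1-\delta_*\le13\,l\gamma d\,(3/4)^{sd},\qquad s=\frac{\log4}{\log(4\gamma)}.
$$

*Proof.* By induction, $0\le E_j\le I$ in the energy inner product. Hence $I-E_j^\gamma\le\gamma(I-E_j)$. So (2.7) becomes an upper bound with a factor $\gamma$ in its last term, and the $j$-th term in (4.5) acquires a factor $\gamma^j$.

Take $\mathbf n=\mathbf e_1$. Use (4.3) for $j=0$ and (4.4) for $j\ge1$. This gives
$$
1-\delta_*\le l\Big(\frac{8\pi^2}d4^{-J}+2\eta_1\gamma^J\Big),\qquad \eta_1=\frac{4d}3\Big(\frac34\Big)^d .
$$
For $J=\lceil d\log(4/3)/\log(4\gamma)\rceil$, the right side is at most $l\,(8\pi^2/d+8\gamma d/3)(3/4)^{sd}$. Since $d,\gamma\ge2$, the stated bound follows. ∎

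## 5 Applications to the Feynman–Kac equation

The iteration matrices do not change when $A$ is multiplied by a positive constant. So the results above apply to the scheme for (1.1), with $\sigma$ given by (1.2). When $\tau$ is proportional to $h$, as in the experiments of [6], $\sigma$ is of order $h^{2-\alpha}$ and tends to zero. Theorems 2.5 and 3.3 and Lemma 4.2 therefore give the following.

**Theorem 5.1.** *Consider Algorithm 1 for the matrix (1.2), with $d\ge2$.*

*(i) For all $h$, $\tau$ and $\alpha$, Jacobi smoothing gives $\delta\le d/(d+2l\omega)$. This holds for $0<\omega\le3/4$ in the geometric MGM, and for $0<\omega\le(2/3)^{d-1}$ in the Galerkin MGM.*

*(ii) Let $h\to0$ with $\tau/h$ fixed. The Galerkin MGM has $\liminf\delta\ge1-6l(2/3)^d$ for Jacobi with any fixed weight common to all levels. It has $\liminf\delta\ge1-3l\,d(d+1)(2/3)^d$ for lexicographic Gauss–Seidel.*

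*(iii) Let $d\ge3$ and $2(2/3)^d<\omega\le3/4$. Let $h\to0$ with $h^2/\tau^\alpha$ fixed outside a countable set. Then the geometric Jacobi cycle converges uniformly, while the spectral radius of the Galerkin Jacobi cycle tends to infinity.*

**Remark 5.2.** For $d=2$, part (i) gives $\delta\le1/(1+l\omega)$ for $\omega\le2/3$ and both strategies. On the finest grid, this replaces the constant $1536$ of [6] by $2$. Part (iii) shows that the two strategies already separate for $d=3$, for example at $\omega=2/3>16/27$.

## 6 Concluding remarks and future work

For the matrices (1.2), the level-by-level theory of [6] cannot be extended to dimension $d$ without a loss of order $3^d$. The Galerkin algorithm itself loses a factor $(3/2)^d$, up to the explicit powers of $d$ found above, both with a single Jacobi weight and with lexicographic Gauss–Seidel. The geometric algorithm loses only a factor $d$, and the Galerkin algorithm of Theorem 2.6 loses no more than that.

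Theorem 4.5 is asymptotic. Its leading term falls below the geometric value $4/d$ only near $d=20$, so it does not rank the two Gauss–Seidel cycles in low dimensions. Its proof also depends on the lexicographic order, and multicolour and random orderings remain open. Another question is whether Lemma 2.3 has a counterpart for variable coefficients, where the two hierarchies no longer commute.

## Appendix

**Proof of Lemma 3.2.** The numbers $d$, $J$, $l$ and the vector $\theta^{(0)}$ are fixed. All limits refer to $K\to\infty$ and $\sigma\to0$.

We first show that $\Pi_j$ is bounded in the norm $\|\cdot\|$, uniformly in $K$ and $\sigma$. It annihilates the modes with some $\theta_r=\pi/2$. By (2.1), it maps each harmonic space to a single coarse mode, and distinct spaces go to distinct modes. In the notation of Lemma 2.2, Lemma 2.1(a) bounds the coefficient belonging to a mode $\theta$ by
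$$
3^d\,p(\theta)\,\frac{\mu+\sum_rs_r}{\mu+\sum_rs_r(1-s_r)}\le3^d,
$$
because $p(\theta)\le1-s_r$ for every $r$. Hence $\|\Pi_j\|\le2^{d/2}3^d$.

Let $\chi(x)=\prod_r\sqrt2\sin(\pi x_r)$ on $[0,1]^d$, and $\chi=0$ elsewhere. Put
$$
\chi_j(\mathbf k)=\chi(\mathbf k/n_j)\,e^{\mathrm i\theta^{(j)}\cdot\mathbf k},
$$
so that $\|\chi_j\|=1$. The function $\chi$ is Lipschitz on $\mathbb R^d$. So every fixed stencil acts on $\chi_j$ as multiplication by its symbol, up to an error $O(1/n_j)$ at each grid point. In the norm $\|\cdot\|$ this gives
$$
A_j\chi_j=4^{-j}f_j(\theta^{(j)})\chi_j+o(1),\qquad R\chi_j=p(\theta^{(j)})\chi_{j+1}+o(1).
$$
The same applies to $W_j$. Since $\|W_j^{-1}\|$ stays bounded, by (2.9) in the Gauss–Seidel case,
$$
G_j\chi_j=g_j(\theta^{(j)})\chi_j+o(1). \tag{A.1}
$$
As $\|A_j\|$ is bounded, (A.1) also holds in the energy norm.

For $j<J$, put $c_j=4p(\theta^{(j)})f_j(\theta^{(j)})/f_{j+1}(\theta^{(j+1)})$ if $\theta^{(j+1)}\notin2\pi\mathbb Z^d$. Otherwise put $c_j=0$. In that case some coordinate of $\theta^{(j)}$ is an odd multiple of $\pi$, so $p(\theta^{(j)})=0$.

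In both cases, $u=\Pi_j\chi_j-c_j\chi_{j+1}$ satisfies
$$
A_{j+1}u=RA_j\chi_j-c_jA_{j+1}\chi_{j+1}=o(1),\qquad \|u\|=O(1).
$$
Therefore $\|u\|_A^2=(A_{j+1}u,u)\to0$, that is,
$$
\Pi_j\chi_j=c_j\chi_{j+1}+o(1)\quad\text{in the energy norm}. \tag{A.2}
$$

Take $e_0=\chi_0/\|\chi_0\|_A$. The operators $G_j$ and $\Pi_j$ are bounded in the energy norms, so (A.1) and (A.2) can be composed finitely many times. The stated limits follow from $\|\chi_j\|_A^2\to4^{-j}f_j(\theta^{(j)})$ and
$$
\frac{c_j^2f_{j+1}(\theta^{(j+1)})}{4f_j(\theta^{(j)})}=\phi_j. \qquad ∎
$$
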